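# Necessary and sufficient conditions for the transfer of subdifferential inclusions through the representation formula

Claude

*Autonomous unpublished manuscript*

**Abstract**

Correa, Gajardo and Thibault gave sufficient conditions for an inclusion $\delta f\subset\Phi$ to pass to the Clarke subdifferential when $\delta f$ satisfies the representation formula. We show that, for any operator $\Phi$ on any Banach space, the pointwise form of this transfer holds exactly when $\Phi$ has a closedness property that we call saturation. For the original form, in which the formula is required throughout an open set, we obtain the same characterization for $\Phi=K^0+\partial_Cg+\gamma\mathbb B_{X^*}$ and every cone $K$. Here we assume that the dual ball is weak\* sequentially compact and that $g$ is Fréchet regular and continuous relative to a closed domain. For convex $g$ on any Banach space, we prove the transfer under an Attouch–Brezis condition, and we remove the qualification condition from the monotonicity criterion for open cones.

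*Keywords:* Subdifferential representation formula; Clarke subdifferential; Qualification condition; Saturated operator; Cone monotonicity

## 1. Introduction

Rockafellar [16] showed that the Clarke subdifferential of a lower semicontinuous (lsc) function $f$ on $\mathbb R^n$ can be rebuilt from the operator $\delta f$ of its proximal subgradients:

$$\partial_Cf(x)=\overline{co}^{\,w^*}\big[\delta^Lf(x)+\delta^L_\infty f(x)\big]. \tag{1.1}$$

Here $\delta^Lf$ and $\delta^L_\infty f$ collect the limits and the singular limits of nearby subgradients. Borwein and Strojwas [6] carried the formula over to reflexive spaces. With Fréchet subgradients, it is due to Treiman [19] in Fréchet smooth spaces and to Mordukhovich and Shao [14] in Asplund spaces.

Many properties of $f$ can be read from an inclusion of its subdifferential in a given operator $\Phi$. A ball corresponds to the Lipschitz property, and a polar cone $K^0$ to monotonicity along $K$. An enlargement of $\partial g$, with $g$ convex, leads to the Lipschitz property of $f-g$ (Thibault and Zagrodny [17,18]; see Lassonde [13] for later work on subdifferential determination). Correa, Gajardo and Thibault [10] asked when such a criterion is independent of the subdifferential, in the sense that

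$$\delta f(x)\subset\Phi(x)\ \ \forall x\in U\quad\Longleftrightarrow\quad\partial_Cf(x)\subset\Phi(x)\ \ \forall x\in U \tag{1.2}$$

for every $\delta f$ satisfying a formula of type (1.1) in the open set $U$.

Their main result [10, Theorem 3.1] proves (1.2) for $\Phi=K^0+\Gamma$, with $\Gamma$ closed and convex valued, in two situations. In the first, $\Gamma$ is locally bounded. In the second, with $\Gamma_\infty$ the asymptotic operator recalled in Section 4, one assumes:

- (i) $\Gamma_\infty(x)\cap-K^0=\{0\}$;
- (ii) $K^0=\{0\}$, or $K^0=\mathbb R_+\Sigma$ for a $w^*$-compact set $\Sigma$ not containing $0$;
- (iii) $\Gamma(x)+\Gamma_\infty(x)\subset\Gamma(x)$.

The theorem is then applied to

$$\Phi=K^0+\partial_Cg+\gamma\mathbb B_{X^*} \tag{1.3}$$

for several classes of functions $g$, among them convex, primal lower nice and convexly composite functions.

Our aim is to identify the exact condition. We call $\Phi$ saturated at $x$ when $\Phi(x)$ is $w^*$-closed and convex, contains the sequential limits of nearby values, and is stable under addition of their singular limits. The sufficiency of this condition is elementary, and its version for nets is the case $K^0=\{0\}$ of the theorem just described. Our main contribution is its necessity, which we prove in two forms.

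When the representation formula is required at one point only, saturation is necessary and sufficient for every operator on every Banach space (Theorem 2.1). When it is required throughout $U$, as in [10], necessity fails for general operators. We prove that it holds for the operators (1.3), with no restriction on $K$ or $\gamma\ge0$ (Theorem 3.1). The assumptions are that $\mathbb B_{X^*}$ is $w^*$-sequentially compact, that $\partial_Cg$ coincides with the Fréchet subdifferential, and that $g$ is continuous relative to a closed domain. Without the last assumption we still obtain an exact criterion, but only for functions $f$ that differ from $g$ by a continuous function.

The closest constructions known to us concern locally Lipschitzian functions with a prescribed Clarke subdifferential; see Borwein, Moors and Wang [5] and Bivas, Daniilidis and Quincampoix [4]. They do not serve here. Indeed, if $\psi$ is locally Lipschitzian with subgradients in $K^0+\gamma\mathbb B_{X^*}$, the sum rule already gives $\partial_C(g+\psi)\subset\Phi$. We use non-Lipschitzian perturbations which, at each point, resemble a convex function along some sequence of scales.

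Section 2 introduces saturation and proves the pointwise theorem. Section 3 treats the formula in an open set. Section 4 recovers the equivalence of [10] and turns to convex $g$ on arbitrary Banach spaces. There we replace (i) and (ii) by an Attouch–Brezis condition, and we show that [10, Theorem 3.4(b)], which concerns open cones, needs no qualification condition.

## 2. Representation formula and saturated operators

Throughout, $X$ is a real Banach space, $U\subset X$ is open, and lsc functions take values in $\mathbb R\cup\{+\infty\}$. We write $B[x;r]$ for closed balls, $t^+=\max\{t,0\}$, and $K^0$ for the negative polar of a cone $K$. The notation $x_k\to_fx$ means that $x_k\to x$ and $f(x_k)\to f(x)$. For $x\in\operatorname{dom}f$,

$$f^\uparrow(x;h)=\sup_{\eta>0}\ \limsup_{y\to_fx,\ t\to0^+}\ \inf_{\|h'-h\|<\eta}\frac{f(y+th')-f(y)}t,$$

and $\partial_Cf(x)=\{x^*:\langle x^*,h\rangle\le f^\uparrow(x;h)\ \forall h\in X\}$. The Fréchet subdifferential is denoted by $\partial_F$, and that of convex analysis by $\partial$. All subdifferentials are empty outside the domain. We use two facts from [8, Section 2.9]: $\partial_C=\partial$ for convex functions, and

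$$\partial_C(f+\xi)(x)\subset\partial_Cf(x)+\partial_C\xi(x)\quad\text{if $\xi$ is Lipschitzian near }x. \tag{2.1}$$

For $\Phi:X\rightrightarrows X^*$ and $x\in\operatorname{dom}f$, put

$$\Phi^L_f(x)=\{x^*:\ \exists\,x_k\to_fx,\ x_k^*\in\Phi(x_k),\ x_k^*\overset{*}{\rightharpoonup}x^*\},$$

$$\Phi^\infty_f(x)=\{u^*:\ \exists\,x_k\to_fx,\ x_k^*\in\Phi(x_k),\ \alpha_k\to0^+,\ \alpha_kx_k^*\overset{*}{\rightharpoonup}u^*\}.$$

The limits are sequential. The second set is a cone, and it contains $0$ as soon as one of the two sets is nonempty. We omit the subscript when $f=0$. For $\Phi=\delta f$, the two sets are denoted by $\delta^Lf(x)$ and $\delta^L_\infty f(x)$.

**Definition 2.1** ([10]). An operator $\delta f\subset\partial_Cf$ satisfies the *representation formula at* $x\in\operatorname{dom}f$ if

$$\partial_Cf(x)=\overline{co}^{\,w^*}(A+B)$$

for some $A\subset\delta^Lf(x)$ and $B\subset\delta^L_\infty f(x)$, with $0\in B$ whenever $\delta^L_\infty f(x)\ne\emptyset$. Nothing is required at points outside $\operatorname{dom}f$. The formula holds *in* $U$ if it holds at each point of $U$.

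**Definition 2.2.** The operator $\Phi$ is *$f$-saturated at* $x\in\operatorname{dom}f$ if

- (S1) $\Phi(x)$ is $w^*$-closed and convex (possibly empty);
- (S2) $\Phi^L_f(x)\subset\Phi(x)$;
- (S3) $\Phi(x)+\Phi^\infty_f(x)\subset\Phi(x)$.

It is *saturated at* $x$ if this holds with $f=0$. In that case it is $f$-saturated at $x$ for every $f$ finite at $x$.

We need an auxiliary subdifferential, based on a stationarity notion of the kind studied by Kruger [12]. For $y\in\operatorname{dom}f$, we write $y^*\in\partial_sf(y)$ if there is a sequence $r_j\to0^+$ such that

$$f(z)\ge f(y)+\langle y^*,z-y\rangle-o(r_j)\quad\text{uniformly for }z\in B[y;r_j].$$

**Lemma 2.1.** *Let $f$ be lsc, $x_k\to_fx\in\operatorname{dom}f$ and $x_k^*\in\partial_sf(x_k)$.*

(a) *If $x_k^*\overset{*}{\rightharpoonup}x^*$, then $x^*\in\partial_Cf(x)$. In particular, $\partial_Ff\subset\partial_sf\subset\partial_Cf$.*

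(b) *If $\alpha_k\to0^+$ and $\alpha_kx_k^*\overset{*}{\rightharpoonup}u^*$, then $\partial_Cf(x)+u^*\subset\partial_Cf(x)$.*

**Proof.** Let $f^\uparrow(x;h)<r\in\mathbb R$ and $\eta\in\,]0,1]$. For every large $k$ and every small $t>0$, there is $h'$ with $\|h'-h\|<\eta$ and $f(x_k+th')-f(x_k)<tr$. Take $t=r_j/(\|h\|+1)$, where $(r_j)$ is the sequence associated with $x_k^*$, and let $j\to\infty$. This gives

$$\langle x_k^*,h\rangle\le r+\eta\|x_k^*\|\quad\text{for all large }k.$$

Sequences that are $w^*$-convergent are bounded. In (a), letting $k\to\infty$ and then $\eta\to0$ yields $\langle x^*,h\rangle\le r$. In (b), we first multiply by $\alpha_k$, and we obtain $\langle u^*,h\rangle\le0$ whenever $f^\uparrow(x;h)<+\infty$. Both assertions follow. □

**Theorem 2.1.** *Let $\Phi:X\rightrightarrows X^*$ be any operator and let $x\in U$. The following are equivalent.*

(a) *For every lsc $f$ and every $\delta f$ satisfying the representation formula at $x$, the inclusion $\delta f\subset\Phi$ on $U$ implies $\partial_Cf(x)\subset\Phi(x)$.*

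(b) *$\Phi$ is saturated at $x$.*

*In particular, (1.2) holds if $\delta f$ satisfies the formula in $U$ and $\Phi$ is saturated at each point of $U\cap\operatorname{Dom}\partial_Cf$.*

**Proof.** (b)⇒(a). We may assume that $x\in\operatorname{dom}f$. Only $f$-saturation is needed. With $A$ and $B$ as in Definition 2.1, it gives

$$A+B\subset\Phi^L_f(x)+\Phi^\infty_f(x)\subset\Phi(x), \tag{2.2}$$

and we conclude by (S1).

(a)⇒(b). Suppose that $\Phi(x)\neq\emptyset$, and let $f(y)=\sup_{x^*\in\Phi(x)}\langle x^*,y-x\rangle$. Then $\partial_Cf(x)=\overline{co}^{\,w^*}\Phi(x)$. The operator equal to $\Phi(x)$ at $x$ and empty elsewhere satisfies the formula at $x$. So (a) gives (S1).

Now let $x_k\to x$ and $x_k^*\in\Phi(x_k)$. We treat two cases together.

- (I) $x_k^*\overset{*}{\rightharpoonup}x^*$. We must show that $x^*\in\Phi(x)$.
- (II) $x^*\in\Phi(x)$, $\alpha_k\to0^+$ and $\alpha_kx_k^*\overset{*}{\rightharpoonup}u^*\ne0$. We must show that $x^*+u^*\in\Phi(x)$.

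If $x_k=x$ infinitely often, both conclusions follow from (S1), using $(1-\alpha_k)x^*+\alpha_kx_k^*$ in case (II). Otherwise we may assume that $r_k=\|x_k-x\|$ satisfies $0<r_{k+1}\le r_k/2$. The balls $B_k=B[x_k;r_k/4]$ then lie in disjoint closed annuli centered at $x$. Put $v_k^*=x_k^*-x^*$ and

$$\chi_k(y)=\min\{1,(2-8\|y-x_k\|/r_k)^+\},\qquad \theta_k(y)=\max\{-r_k^2,\min\{\langle v_k^*,y-x_k\rangle,r_k^2\}\},$$

$$f(y)=\langle x^*,y-x\rangle+\sum_k\chi_k(y)\theta_k(y).$$

The $k$th term vanishes outside $B_k$, and the sum is at most $2\|y-x\|^2$ in absolute value. Thus $f$ is continuous, locally Lipschitzian away from $x$, and Fréchet differentiable at $x$ with derivative $x^*$. Near $x_k$ it is affine with derivative $x_k^*$.

Along a line with direction $h$, the derivative of $\chi_k\theta_k$ is almost everywhere at most $\langle v_k^*,h\rangle^++8r_k\|h\|$. Small neighborhoods of $x$ meet only the balls with large index. Integrating along short segments, we get

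$$f^\uparrow(x;h)\le\langle x^*,h\rangle+\limsup_k\,\langle v_k^*,h\rangle^+. \tag{2.3}$$

In case (I), (2.3) gives $\partial_Cf(x)=\{x^*\}$. Let $\delta f(x_k)=\{x_k^*\}$ and let $\delta f$ be empty elsewhere. The formula holds at $x$ with $A=\{x^*\}$ and $B=\{0\}$, so $x^*\in\Phi(x)$.

In case (II), the upper limit in (2.3) vanishes when $\langle u^*,h\rangle<0$. Hence $\partial_Cf(x)\subset x^*+\mathbb R_+u^*$, and equality holds by Lemma 2.1. Define $\delta f$ as before, except that $\delta f(x)=\{x^*\}$. The formula holds at $x$ with $A=\{x^*\}$ and $B=\mathbb R_+u^*$, so $x^*+u^*\in\Phi(x)$. □

## 3. Representation formula in an open set

The operators $\delta f$ used above represent $\partial_Cf$ at a single point. To obtain a converse in the setting of [10], we must represent $\partial_Cf$ at every point of $U$ using only elements of $\Phi$.

In this section we make the following assumptions.

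- (H1) $\mathbb B_{X^*}$ is $w^*$-sequentially compact.
- (H2) $\Phi=Q+\partial_Cg$, where $Q\subset X^*$ is $w^*$-closed and convex, $0\in Q$, and $g$ is lsc and *Fréchet regular* on $U$, that is, $\partial_Cg=\partial_Fg$ on $U$.

Assumption (H1) holds in separable, weakly compactly generated and Asplund spaces [11, Chapter XIII]. The choice $Q=K^0+\gamma\mathbb B_{X^*}$ gives (1.3). Convex functions are Fréchet regular. So are primal lower nice functions on reflexive spaces [10, Corollary 3.1], and convexly composite functions satisfying the Robinson condition, by the chain rule recalled in [10, Section 4].

We begin with a way of verifying the representation formula. The proof uses a penalization of the kind found in the multidirectional mean value inequalities of Clarke and Ledyaev [9] and of Aussel, Corvellec and Lassonde [2].

**Proposition 3.1.** *Assume (H1). Let $f$ be lsc and $\delta f\subset\partial_sf$. Suppose that $0\in\delta f(w)+\partial\xi(w)$ whenever $\xi$ is convex and Lipschitzian and $f+\xi$ has a local minimum at $w\in U\cap\operatorname{dom}f$. Then $\delta f$ satisfies the representation formula in $U$.*

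**Proof.** Fix $x\in U\cap\operatorname{dom}f$ and let $E$ be the right hand side of (1.1). Lemma 2.1 gives $E\subset\partial_Cf(x)$. We claim that $f^\uparrow(x;h)\le r$ for every $(h,r)\in X\times\mathbb R$ such that

$$\langle x^*,h\rangle\le r\ \ \forall x^*\in\delta^Lf(x),\qquad\langle u^*,h\rangle\le0\ \ \forall u^*\in\delta^L_\infty f(x). \tag{3.1}$$

The claim gives the opposite inclusion. If $\delta^Lf(x)=\emptyset$, every pair $(0,r)$ satisfies (3.1), so $\partial_Cf(x)=\emptyset$. Otherwise $\delta^L_\infty f(x)$ is a cone containing $0$. Then (3.1) holds whenever $\langle\cdot,h\rangle\le r$ on $E$, and separation gives $\partial_Cf(x)\subset E$.

To prove the claim, fix $\varepsilon\in\,]0,1[$. There is $\rho>0$ such that $B[x;\rho]\subset U$, $f\ge f(x)-1$ on this ball, and

$$\langle w^*,h\rangle-\varepsilon\|w^*\|\le r+\varepsilon\quad\text{if }w\in B[x;\rho],\ f(w)\le f(x)+\rho,\ w^*\in\delta f(w). \tag{3.2}$$

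Indeed, otherwise there are $w_k\to_fx$ and $w_k^*\in\delta f(w_k)$ violating the inequality. If $(w_k^*)$ has a bounded subsequence, (H1) yields $x^*\in\delta^Lf(x)$ with $\langle x^*,h\rangle\ge r+\varepsilon$. If not, (H1) applied to $w_k^*/\|w_k^*\|$ yields $u^*\in\delta^L_\infty f(x)$ with $\langle u^*,h\rangle\ge\varepsilon$. Both contradict (3.1).

Put $\beta=r+2\varepsilon$. Take any $y$ and $t>0$ with

$$\|y-x\|<\rho/2,\qquad f(y)<f(x)+\rho/2,\qquad t(\|h\|+2+|\beta|)<\rho/2.$$

Choose $M>(1+\rho)/(\varepsilon t)$ and $0<\eta<\varepsilon/(\|h\|+1)$, and define

$$\xi(w)=\min_{0\le s\le t}\big\{M(\|w-y-sh\|-\varepsilon s)^+-\beta s\big\}.$$

This function is convex and Lipschitzian, and $\xi(y)\le0$. By Ekeland's principle, some $w\in B[x;\rho]$ satisfies $f(w)+\xi(w)\le f(y)$ and minimizes $f+\xi+\eta\|\cdot-w\|$ on the ball. If $s$ attains the minimum defining $\xi(w)$, then

$$f(w)+M(\|w-y-sh\|-\varepsilon s)^+\le f(y)+\beta s<f(x)+\rho. \tag{3.3}$$

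Consequently $\|w-y-sh\|<2\varepsilon t$ and $\|w-x\|<\rho$. The hypothesis and the convex sum rule provide $w^*\in\delta f(w)$ and $v^*\in\partial\xi(w)$ with $\|w^*+v^*\|\le\eta$.

Suppose that $s<t$. For $0<\tau<t-s$ and $\|b\|\le1$, using $s+\tau$ in the definition of $\xi$ gives

$$\xi(w+\tau(h+\varepsilon b))\le\xi(w)-\beta\tau.$$

Hence $\langle v^*,h+\varepsilon b\rangle\le-\beta$ for all such $b$, and therefore

$$\langle w^*,h\rangle-\varepsilon\|w^*\|\ge\beta-\eta(\|h\|+1)>r+\varepsilon.$$

This contradicts (3.2), so $s=t$. Thus $w=y+th'$ with $\|h'-h\|<2\varepsilon$, and (3.3) gives $f(y+th')-f(y)\le t(r+2\varepsilon)$. This holds for all $y$ and $t$ as above, and $\varepsilon$ is arbitrary. So $f^\uparrow(x;h)\le r$. □

We next describe the perturbations of $g$ to which the proposition will be applied.

**Definition 3.1.** A *model* of a continuous function $\psi:X\to\mathbb R$ at $z$ is a convex Lipschitzian function $\pi$ such that $\partial\pi(z)\subset Q$ and

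$$\sup_{B[z;r_j]}|\psi-\pi|=o(r_j)\quad\text{for some sequence }r_j\to0^+.$$

The function $\psi$ is *admissible* if it has a model at every point.

**Lemma 3.1.** *Assume (H1) and (H2). Let $\psi$ be admissible and $f=g+\psi$.*

(a) *If $\pi$ is a model at $z\in U\cap\operatorname{dom}g$, then $\partial_Cg(z)+\partial\pi(z)\subset\partial_sf(z)\cap\Phi(z)$.*

(b) *$\partial_Ff\subset\Phi$ on $U$.*

(c) *The operator $\delta f=\partial_sf\cap\Phi$ satisfies the representation formula in $U$.*

**Proof.** Suppose that two functions $f_1$, $f_2$ differ by a real-valued function that is uniformly $o(r_j)$ on $B[z;r_j]$. Then $\partial_Ff_1(z)\subset\partial_sf_2(z)$, by the definitions. By regularity, $\partial_Cg(z)+\partial\pi(z)\subset\partial_F(g+\pi)(z)$, and (a) follows.

Let $\xi$ be convex and Lipschitzian. The same observation, Lemma 2.1 and (2.1) give

$$\partial_F(f+\xi)(z)\subset\partial_s(g+\pi+\xi)(z)\subset\partial_Cg(z)+\partial\pi(z)+\partial\xi(z).$$

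Taking $\xi=0$ proves (b). Together with (a), this inclusion verifies the hypothesis of Proposition 3.1, which proves (c). □

The following construction is the main step.

**Proposition 3.2.** *Assume (H1) and (H2), and let $x\in U\cap\operatorname{dom}g$.*

(a) *There is an admissible $\psi$ with $\Phi(x)\subset\partial_C(g+\psi)(x)$.*

(b) *Every element of $\Phi^L_g(x)$, and every element of $\Phi(x)+\Phi^\infty_g(x)$, belongs to $\partial_C(g+\psi)(x)$ for some admissible $\psi$.*

**Proof.** For $n\ge1$, let $p_n$ be the support function of $Q\cap n\mathbb B_{X^*}$. It is sublinear and $n$-Lipschitzian, and $\partial p_n(v)\subset\partial p_n(0)=Q\cap n\mathbb B_{X^*}$. Since $Q$ is convex and contains $0$,

$$0\le p_n\le p_{n+1},\qquad p_n\le np_1.$$

Let $Z=\{v\in X:\langle q,v\rangle=0\ \forall q\in Q\}$. Each $p_n$ is invariant under translations by $Z$, and

$$p_1(v)+p_1(-v)>0\quad\text{for }v\notin Z. \tag{3.4}$$

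For (b), we are given $x_k\to_gx$ in $U$ and $x_k^*\in\Phi(x_k)$, and we are in one of two cases:

- (I) $x_k^*\overset{*}{\rightharpoonup}x^*$;
- (II) $x^*\in\Phi(x)$, $\alpha_k\to0^+$ and $\alpha_kx_k^*\overset{*}{\rightharpoonup}u^*$.

If $f=g+\psi$ with $\psi$ continuous, then $x_k\to_fx$. By Lemma 2.1, it suffices to find an admissible $\psi$ such that, along a subsequence,

$$x_k^*\in\partial_sf(x_k),\quad\text{and in case (II) also }x^*\in\partial_sf(x). \tag{3.5}$$

We may assume that either all or none of the $x_k$ belong to $x+Z$.

*Step 1. Assertion (a), and sequences in $x+Z$.* Choose positive numbers with $t_n=5n^2s_n$ and $t_{n+1}\le s_n/(2n^2)$. Choose $C^1$ functions $\theta_n:\mathbb R\to[0,t_n]$ such that $0\le\theta_n'\le1$ and

$$\theta_n=0\text{ on }]-\infty,s_n],\qquad\theta_n'=1\text{ on }[2s_n,t_n/2],\qquad\theta_n'=0\text{ on }[t_n,+\infty[.$$

The series

$$\psi(y)=\sum_n\theta_n(p_n(y-x))$$

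converges uniformly. We show that $\psi$ has a model at each point $z$.

Suppose that $p_1(z-x)>0$. On a neighborhood of $z$, all but finitely many terms are constant. At most one of the numbers $\lambda_n=\theta_n'(p_n(z-x))\in[0,1]$ is nonzero, because $\lambda_n\neq0$ implies $p_m(z-x)>s_n>t_m$ for all $m>n$. A first order expansion shows that

$$\psi(z)+\sum_n\lambda_n\big[p_n(\cdot-x)-p_n(z-x)\big]$$

is a model at $z$.

Suppose that $p_1(z-x)=0$, so that $p_n(z-x)=0$ for all $n$. On $B[z;s_n/n]$ the first $n$ terms of the series vanish, and $0\le\psi\le2t_{n+1}\le s_n/n^2$. So the zero function is a model at $z$.

Thus $\psi$ is admissible. Now let $y\in U\cap(x+Z)$ and $q\in Q$, and note that $\psi(y)=0$. For $n\ge\|q\|$ and $\|v\|\le ns_n$, we have $p_n(v)\le t_n/2$, whence

$$\psi(y+v)\ge\theta_n(p_n(v))\ge p_n(v)-2s_n\ge\langle q,v\rangle-2s_n.$$

Taking $r_n=ns_n$ and adding a Fréchet subgradient of $g$, we obtain

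$$\Phi(y)\subset\partial_s(g+\psi)(y)\quad\text{for all }y\in U\cap(x+Z).$$

This proves (a). It also proves (3.5) for sequences in $x+Z$.

*Step 2. Sequences outside $x+Z$.* In case (I), let $m=1$. In case (II), choose $m$ with $x^*\in\partial_Cg(x)+\partial p_m(0)$. Choose integers $m\le n_1\le n_2\le\cdots$ with $x_k^*\in\partial_Cg(x_k)+\partial p_{n_k}(0)$, and put

$$\psi_0=p_m(\cdot-x),\qquad\phi_k=\psi_0(x_k)+p_{n_k}(\cdot-x_k).$$

Subadditivity gives $\phi_k\ge\psi_0$, with equality at $x_k$. By (3.4), $d_k:=\phi_k(x)-\psi_0(x)>0$. Passing to a subsequence, we may assume that

$$\phi_j(x_k)-\psi_0(x_k)\ge d_j/2\quad\text{for }j<k. \tag{3.6}$$

Choose inductively $\varepsilon_k\in\,]0,d_k/2]$ so that $\varepsilon_{k+1}\le\min\{\varepsilon_k/3,\ r_k/k\}$, where

$$c_k=\sum_{j\le k}\frac{2n_j^2}{\varepsilon_j},\qquad r_k=\frac1{kc_k}.$$

Define recursively

$$\psi_k=H_k(\psi_{k-1},\phi_k),\qquad H_k(u,v)=u-\frac{[(\varepsilon_k+u-v)^+]^2}{2\varepsilon_k}.$$

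The function $H_k$ is of class $C^1$. On the half-plane $\{v\ge u\}$, its gradient is $(1-\lambda,\lambda)$ with $\lambda=(1-(v-u)/\varepsilon_k)^+\in[0,1]$. By induction we obtain the following facts.

- $\psi_{k-1}\le\psi_0\le\phi_k$ and $0\le\psi_{k-1}-\psi_k\le\varepsilon_k/2$.
- $\psi_k$ is $n_k$-Lipschitzian.
- At each $z$, the function $\psi_k$ agrees up to $o(\|\cdot-z\|)$ with a constant plus a convex combination of $\psi_0,\phi_1,\dots,\phi_k$. In particular, it has a model at $z$.

So $(\psi_k)$ decreases uniformly to a continuous function $\psi$, and $\psi_k-\psi\le\varepsilon_{k+1}$. We check that $\psi$ is admissible.

Suppose that $\psi(z)<\psi_0(z)$. For some $j$, we have $\psi_0-\psi_j>\varepsilon_{j+1}$ at $z$, hence on a neighborhood of $z$. On this neighborhood, $\phi_k-\psi_{k-1}>\varepsilon_k$ for all $k>j$. Thus $\psi=\psi_j$ there, and $\psi$ has a model at $z$.

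Suppose that $\psi(z)=\psi_0(z)$. Then $\varepsilon_j+\psi_{j-1}(z)-\phi_j(z)\le0$ for all $j$, and so

$$\psi_{j-1}(y)-\psi_j(y)\le2n_j^2\|y-z\|^2/\varepsilon_j\quad\text{for all }y.$$

On $B[z;r_k]$ we therefore have

$$0\le\psi_0-\psi\le c_kr_k^2+\varepsilon_{k+1}\le2r_k/k.$$

Hence $\psi_0$ is a model at $z$.

It remains to identify models at $x$ and at $x_k$. Since $\varepsilon_j\le d_j$ for all $j$, we have $\psi(x)=\psi_0(x)$, so $\psi_0$ is a model at $x$. By (3.6), $\psi_{k-1}(x_k)=\psi_0(x_k)=\phi_k(x_k)$. Therefore $\psi_0(x_k)-\psi_k(x_k)=\varepsilon_k/2>\varepsilon_{k+1}$, and $\psi=\psi_k$ near $x_k$. The coefficient $\lambda$ of $H_k$ equals $1$ at this point, so $\phi_k-\varepsilon_k/2$ is a model at $x_k$. Lemma 3.1(a) now gives (3.5). □

We arrive at the main theorem.

**Theorem 3.1.** *Assume (H1) and (H2), and consider the following assertions.*

(a) *The equivalence (1.2) holds for every lsc $f$ and every $\delta f$ satisfying the representation formula in $U$.*

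(b) *The same is true for every $f=g+\psi$ with $\psi:X\to\mathbb R$ continuous.*

(c) *$\Phi$ is $g$-saturated at every point of $U\cap\operatorname{dom}g$.*

(d) *$\Phi$ is saturated at every point of $U$.*

*Then* (d)⇒(a)⇒(b)⇔(c). *If $U\cap\operatorname{dom}g$ is closed in $U$ and the restriction of $g$ to this set is continuous, all four assertions are equivalent.*

*If $X$ is an Asplund space, these conclusions remain valid when* (a) *and* (b) *are restricted to $\delta f=\partial_Ff$.*

**Proof.** Theorem 2.1 gives (d)⇒(a), and (a)⇒(b) is clear. For $f$ as in (b), the convergences $\to_f$ and $\to_g$ coincide, so (2.2) gives (c)⇒(b).

Assume (b). By Lemma 3.1(c), $\partial_C(g+\psi)\subset\Phi$ on $U$ for every admissible $\psi$. Let $x\in U\cap\operatorname{dom}g$. By Proposition 3.2(a), $\Phi(x)$ equals a Clarke subdifferential, which gives (S1). Proposition 3.2(b) gives (S2) and (S3). This proves (c).

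Under the additional assumption on $g$, the operator $\Phi$ is empty near each point of $U\setminus\operatorname{dom}g$. At the other points of $U$, we have $\Phi^L_g=\Phi^L$ and $\Phi^\infty_g=\Phi^\infty$. So (c)⇒(d).

In an Asplund space, $\partial_Ff$ satisfies (1.1) for every lsc $f$ [14]. The proof above then applies with Lemma 3.1(b) in place of Lemma 3.1(c). □

When saturation fails, the construction identifies the best bound that can replace $\Phi$.

**Corollary 3.1.** *Assume (H1) and (H2), and let $x\in U\cap\operatorname{Dom}\partial_Cg$. Let $\mathcal F$ consist of the functions $f=g+\psi$, with $\psi$ continuous, for which some $\delta f\subset\Phi$ satisfies the representation formula in $U$. Then*

$$\overline{co}^{\,w^*}\bigcup_{f\in\mathcal F}\partial_Cf(x)=\overline{co}^{\,w^*}\big[\Phi^L_g(x)+\Phi^\infty_g(x)\big].$$

**Proof.** The inclusion $\subset$ follows from the first inclusion in (2.2). By Lemma 3.1 and Proposition 3.2, the left hand side contains $\Phi^L_g(x)$ and the nonempty set $\Phi(x)+\Phi^\infty_g(x)$. It is closed and convex, so every element of the cone $\Phi^\infty_g(x)$ is one of its recession directions. □

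**Remark 3.1.** Some structure of $\Phi$ is needed for (a)⇒(d). On $X=U=\mathbb R$, let $\Phi(1/k)=[-2,2]$ for $k\ge1$, and let $\Phi=[-1,1]$ elsewhere. Condition (S2) fails at $0$. Suppose, however, that $f$ is proper and that $\delta f\subset\Phi$ satisfies the formula in $\mathbb R$. Then $f$ is Lipschitzian by [10, Corollary 3.2], and $|f'|\le1$ almost everywhere by Theorem 2.1. Hence $\partial_Cf\subset[-1,1]\subset\Phi$, and (a) holds.

**Remark 3.2.** The additional assumption on $g$ cannot be omitted in (c)⇒(a). On $X=U=\mathbb R$, let $Q=\mathbb R$, and let $g(y)=1/y$ for $y>0$ and $g(y)=+\infty$ otherwise. Then (c) holds. Let $f$ be the indicator function of $\{0\}\cup\{1/k:k\ge1\}$, with $\delta f(1/k)=\mathbb R$ and $\delta f$ empty elsewhere. The formula holds everywhere and $\delta f\subset\Phi$, but $\partial_Cf(0)=\mathbb R$ while $\Phi(0)=\emptyset$. Without that assumption, Theorem 3.1 only places (a) between (d) and (c).

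## 4. Qualification conditions and the convex case

We return to an arbitrary Banach space and give conditions that ensure saturation. Following [10], an operator $\Gamma$ is *closed at* $x$ if $\Gamma(x)$ contains the $w^*$-limits of bounded nets $x_j^*\in\Gamma(x_j)$ with $x_j\to x$. The set $\Gamma_\infty(x)$ consists of the $w^*$-limits of bounded nets $\alpha_jx_j^*$, where $x_j^*\in\Gamma(x_j)$, $x_j\to x$ and $\alpha_j\to0^+$.

Condition (4.1) below is a locally uniform analogue of Jameson's property (G) for sums of cones; see [3].

**Proposition 4.1.** *Let $Q\subset X^*$ be $w^*$-closed and convex. Let $\Gamma$ be closed at $x$, with $\Gamma(x)$ convex, and assume* (iii) *at $x$. Suppose that there is $\kappa>0$ such that, for all $y$ near $x$, each $y^*\in Q+\Gamma(y)$ has a decomposition*

$$y^*=q+a,\qquad q\in Q,\quad a\in\Gamma(y),\quad\|a\|\le\kappa(1+\|y^*\|). \tag{4.1}$$

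*Then $Q+\Gamma$ is saturated at $x$. Condition (4.1) holds if $\Gamma$ is locally bounded at $x$. It also holds if $Q=K^0$ and* (i), (ii) *are satisfied at $x$.*

**Proof.** Let $y_j\to x$, and let $y_j^*\in Q+\Gamma(y_j)$ be a bounded $w^*$-convergent net. The components in (4.1) are bounded. Passing to a subnet, we see that the limit lies in $Q+\Gamma(x)$. This gives (S2), and it gives (S1) by the Krein–Šmulian theorem.

Now let $y_k\to x$, $y_k^*\in Q+\Gamma(y_k)$, $\alpha_k\to0^+$ and $\alpha_ky_k^*\overset{*}{\rightharpoonup}u^*$. Write $y_k^*=q_k+a_k$ as in (4.1). The sequences $\alpha_kq_k$ and $\alpha_ka_k$ are bounded. Along a subnet they converge to some $q_\infty$ and $a_\infty\in\Gamma_\infty(x)$, with $u^*=q_\infty+a_\infty$. For $q\in Q$, the point $q+q_\infty$ is a limit of $(1-\alpha_k)q+\alpha_kq_k$, so it lies in $Q$. Together with (iii), this gives (S3).

Condition (4.1) is clear for locally bounded $\Gamma$. Assume (i) and (ii), and suppose that it fails. Then there are $y_k\to x$ and $y_k^*=q_k+a_k$, with $q_k\in K^0$, $a_k\in\Gamma(y_k)$ and $\|a_k\|>k(1+\|y_k^*\|)$. Thus $\|q_k\|\ge(k-1)(1+\|y_k^*\|)$. By (ii), $q_k=\lambda_k\sigma_k$ with $\sigma_k\in\Sigma$, $\lambda_k\to\infty$ and $y_k^*/\lambda_k\to0$. A cluster point $\sigma\in\Sigma$ of $(\sigma_k)$ then satisfies $0\neq-\sigma\in\Gamma_\infty(x)\cap-K^0$, contrary to (i). □

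Condition (iii) is automatic when $\Gamma$ is locally bounded. So Theorem 2.1 and Proposition 4.1 contain both cases of [10, Theorem 3.1(c)].

Condition (ii) is restrictive in infinite dimensions. It excludes, for instance, every closed subspace $K$ of infinite codimension. For convex $g$, we can replace (i) and (ii) by a condition of the type introduced by Attouch and Brezis [1].

**Theorem 4.1.** *Let $g$ be lsc and convex, let $K$ be a closed convex cone, and let $\gamma\ge0$. Assume that*

$$\mathbb R_+(\operatorname{dom}g-x-K)\ \text{ is a closed subspace for each }x\in U\cap\operatorname{cl}(\operatorname{dom}g). \tag{4.2}$$

*Then the operator (1.3) is saturated at each point of $U$. Hence (1.2) holds for every lsc $f$ and every $\delta f$ satisfying the representation formula in $U$.*

**Proof.** Only points $x\in U\cap\operatorname{cl}(\operatorname{dom}g)$ need to be considered. Passing to the limit in the subgradient inequality shows that $\Gamma=\partial g$ is closed at $x$ and satisfies (iii). We verify (4.1) with $Q=K^0+\gamma\mathbb B_{X^*}$.

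Let $Y$ be the subspace in (4.2). It contains $K$ and $\operatorname{dom}g-x$. We use the Robinson–Ursescu theorem [15]: if a multifunction between Banach spaces has closed convex graph and $0$ is in the core of its range, then it maps some bounded set onto a neighborhood of $0$. Apply this to the map $(w,r,k)\mapsto w-x-k$ from $\operatorname{epi}g\times K$ to $Y$. We obtain $s,M>0$ such that each $v\in Y$ with $\|v\|\le2s$ has the form

$$v=w-x-k,\qquad g(w)\le M,\quad k\in K,\quad\|k\|\le M.$$

We may also assume that $g\ge-M$ on $B[x;s]$.

Let $y\in B[x;s]$ and $y^*=q+a+e^*$, with $q\in K^0$, $a\in\partial g(y)$ and $\|e^*\|\le\gamma$. For $b$ in the unit ball of $Y$, take $v=y-x+sb$ above. Then $sb=w-y-k$, and

$$s\langle a,b\rangle\le g(w)-g(y)-\langle y^*-e^*,k\rangle+\langle q,k\rangle\le M(2+\gamma+\|y^*\|).$$

Let $a'$ be a norm preserving extension of $a|_Y$. Since $a-a'$ vanishes on $Y$, we have $a'\in\partial g(y)$ and $q+a-a'\in K^0$. The decomposition $y^*=(q+a-a'+e^*)+a'$ satisfies (4.1) with $\kappa=M(2+\gamma)/s$. □

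The next two examples compare these conditions with the exact one. In both, $U=X$ and $\gamma=0$.

**Example 4.1.** Assume (H1). Let $g$ be the indicator function of a closed subspace $X_1$, and let $K=X_2$ be a closed subspace. Then $\Phi=X_1^\perp+X_2^\perp$ on $X_1$. Assertion (a) of Theorem 3.1 holds exactly when this sum is $w^*$-closed, that is, when $X_1+X_2$ is closed [7, Theorem 2.16]. So (4.2) is necessary here. Condition (i) says that $X_1+X_2$ is dense, and in general it is neither necessary nor sufficient.

**Example 4.2.** Let $g$ be the indicator function of a closed convex set $D\subset\mathbb R^n$, and let $K=\mathbb R_+e$ with $e\neq0$. For $y\in D$, we have $\Phi(y)=K^0$ if $e$ belongs to the tangent cone $T_D(y)$, and $\Phi(y)=\mathbb R^n$ otherwise. So assertion (a) of Theorem 3.1 holds exactly when $\{y\in D:e\in T_D(y)\}$ is open in $D$. This is false for a Euclidean ball when $n\ge2$. It is true for every polytope, although both (i) and (4.2) fail at the points where $\langle e,\cdot\rangle$ attains its maximum over the polytope.

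Even when (1.2) fails, Theorem 2.1 can be applied to a larger saturated operator. This allows us to remove the hypothesis $-K^0\cap(\partial g)_\infty(x)=\{0\}$ from [10, Theorem 3.4(b)]. The integration step follows the method of Thibault and Zagrodny [17,18].

We use Zagrodny's mean value theorem [20] in the following form (see [10, Theorem 3.3]). If $f$ is lsc and finite at $u$, $w\neq u$ and $\rho<f(w)$, then there are $c\in[u,w[$, $y_k\to c$ and $y_k^*\in\partial_Cf(y_k)$ such that

$$\liminf_k\,\langle y_k^*,w-y_k\rangle\ge(\rho-f(u))\frac{\|w-c\|}{\|w-u\|}. \tag{4.3}$$

**Theorem 4.2.** *Let $U$ be open and convex, $K$ an open cone, $g$ lsc and convex, and $\gamma\ge0$. Let $f$ be lsc and let $\delta f$ satisfy the representation formula in $U$. If $\delta f\subset K^0+\partial g+\gamma\mathbb B_{X^*}$ on $U$, then*

$$f(b)+g(a)\le f(a)+g(b)+\gamma\|b-a\|\quad\text{for all }a,b\in U\text{ with }b-a\in K.$$

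**Proof.** For $w\in\operatorname{dom}g$, define

$$\Psi_w(y)=\{y^*:\langle y^*,w-y\rangle+g(y)\le g(w)+\gamma\|w-y\|\}.$$

This operator is saturated at every point $y$. Indeed, (S1) is clear, and (S2) follows from the lower semicontinuity of $g$. Since $g$ is bounded below near $y$, each $u^*\in\Psi_w^\infty(y)$ satisfies $\langle u^*,w-y\rangle\le0$, which gives (S3). On the open set $U\cap(w-K)$ we have $\delta f\subset\Psi_w$. By Theorem 2.1,

$$\partial_Cf\subset\Psi_w\quad\text{on }U\cap(w-K). \tag{4.4}$$

We may assume that $a\ne b$ and that $f(a)$ and $g(b)$ are finite. Suppose first that $g(a)$ is also finite. Put $u_i=a+(i/N)(b-a)$ and $\ell=\|b-a\|/N$. Let $1\le i\le N-1$, assume that $f(u_{i-1})$ is finite, and let $\rho<f(u_i)$. Apply (4.3) with $u=u_{i-1}$ and $w=u_i$. The resulting point $c$ lies in $U\cap(u_i-K)$, so (4.4) and the convexity of $g$ give

$$\frac{\rho-f(u_{i-1})}{\ell}\le\frac{g(u_i)-g(c)}{\|u_i-c\|}+\gamma\le\frac{g(u_{i+1})-g(u_i)}{\ell}+\gamma.$$

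Thus $f(u_i)$ is finite, and $f(u_i)-f(u_{i-1})\le g(u_{i+1})-g(u_i)+\gamma\ell$. Summing over $i$, we obtain

$$f(u_{N-1})+g(u_1)\le f(a)+g(b)+\gamma\|b-a\|.$$

Letting $N\to\infty$ and using lower semicontinuity gives the required inequality.

In general, Ekeland's principle and (2.1) provide points of $\operatorname{Dom}\partial_Cf$ that converge to $a$ in the sense of $\to_f$. By the representation formula, there are then $a_k\to_fa$ with $a_k\in U\cap\operatorname{Dom}\delta f\subset\operatorname{dom}g$. Since $K$ is open, the inequality holds for $a_k$ and $b$ when $k$ is large. We conclude by the lower semicontinuity of $g$. □
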